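# Graph-by-Graph Lower Bounds for Distributed Maximum Weight Scheduling with Limited Common Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract—On a bipartite conflict graph, the LP relaxation of the Maximum Weighted Independent Set (MWIS) problem can be rounded with one random number known to every node. We ask whether a better algorithm could do without this global resource. We consider all algorithms that use $T$ rounds of message passing, private randomness, and a finite common random source whose most likely value has probability $p_1$. On every connected bipartite graph of diameter greater than $2T$, the least relative loss in weight is $\Theta(1/T+p_1\kappa_T)$, with constants depending only on the maximum degree $\Delta$. Here $\kappa_T$ is the error with which the nodes can simulate a common coin locally. On an arbitrary graph, if some algorithm without common randomness has loss $\epsilon$, then local search of radius $T$ has loss $O(\Delta\epsilon\sqrt{\log(2/\epsilon)})$. The proof also sharpens a recent inequality on local coordination. Finally, we find the exact worst-case loss of constant-round algorithms on bounded-degree comparability graphs of given clique number, when the degree bound may be any constant.**

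## I. Introduction

Scheduling a maximum weighted independent set (MWIS) of the conflict graph, with queue lengths as weights, is throughput optimal [1]. Since wireless networks often have no controller, much effort has gone into solving the LP relaxation of this problem by message passing [2], [3]. On graphs of bounded degree, the relaxation can be solved to any fixed accuracy in a number of rounds independent of the network size [4]. The fractional solution must then be turned into a schedule.

Singh, Nedić and Srikant [3, Theorem 4.3] did this for bipartite graphs. All nodes observe the same uniform number $\gamma\in[0,1]$. One side compares its LP values with $\gamma$, and the other with $1-\gamma$. For an exact LP solution almost every $\gamma$ gives an MWIS, so the randomness looks like a convenience. A bounded number of rounds, however, gives only an approximate solution. It is then unclear whether the common number is needed, on which networks, and to what precision.

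The known lower bounds concern particular graphs built from expanders. Göös and Suomela [5] showed that, for some $\delta>0$, no $o(\log n)$-round algorithm with private randomness gives a $(1+\delta)$-approximate vertex cover on 2-colored graphs of degree three. Their proof changes the input gradually until the output is balanced between the two sides. The authors in [6] extended this to $\Omega(\epsilon^{-1}\log n)$ rounds for accuracy $\epsilon$, and a bound of the same order for independent sets appears in [7]. Common randomness is also known to speed up certain locally checkable problems [8]. These results do not determine what is achievable on a given conflict graph.

A separate line of work studies agents who compute unbiased bits locally and wish to agree with their neighbors. Hutchcroft, Rospuskova and Tamuz [9] showed that average disagreement $\epsilon$ lets the agents choose nearby leaders with disagreement $O(\sqrt\epsilon)$. They did so by assigning to each bit a distribution over the inputs that influence it. Peretz and Kraizberg [10] improved the bound to $O(\epsilon\log(1/\epsilon))$ and showed that order $\epsilon\sqrt{\log(1/\epsilon)}$ cannot in general be avoided. The outputs of an MWIS algorithm need not be unbiased, or even random, so these results do not apply to it directly.

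### A. Our Contribution

Let $p_1\ge p_2\ge\cdots$ be the probabilities of the values of a finite common source, and let $\Delta$ bound the degrees. Our lower bounds hold even if the topology is known in advance and messages are unbounded.

1) We show that every good MWIS algorithm can be turned into a protocol for simulating a common coin, and conversely on bipartite graphs. On every connected bipartite graph of diameter greater than $2T$, this determines the least loss in $T$ rounds up to a factor depending only on $\Delta$ (Theorem 4.1). Up to that factor, $b$ common bits divide the loss by $2^b$ until it reaches $1/T$.

2) On every conflict graph, we show that a $T$-round algorithm with loss $\epsilon\le p_1$ exists only if radius-$T$ local search has loss $O(\Delta(\epsilon/p_1)\sqrt{\log(2p_1/\epsilon)})$ (Theorem 4.2). The main tool improves the upper bound of [10] to the order of the lower bound given there.

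3) For the clique relaxation on bounded-degree comparability graphs with clique number at most $r$, we show that the worst-case loss in constantly many rounds is exactly $p_1+\cdots+p_{r-1}$ in the limit of large degree bounds (Theorem 4.3). For large constant degree, this raises the factor $1+\delta$ of [5] to $2-\delta$.

## II. Distributed MWIS Problem

### A. Network Model

The conflict graph $G=(\mathcal V,\mathcal E)$ has $n$ nodes and degrees at most $\Delta$, where $\Delta\ge1$. We write $\mathcal N_i$ for the neighbors of $i$ and $B(i,T)$ for the nodes within distance $T$ of $i$. A *schedule* is an independent set, identified with its indicator vector, and $\Lambda$ is the convex hull of the schedules. Node $i$ has a positive weight $w_i$, and $\mathrm{OPT}(w)$ is the largest weight of a schedule. We use the notation $z(C)=\sum_{i\in C}z_i$ and $[s]_+=\max(s,0)$.

Node $i$ has a private random variable $\xi_i$. All nodes observe a *common source* $\Gamma\in\{1,\dots,K\}$ with probabilities $p_1\ge\cdots\ge p_K>0$. These variables are mutually independent. We set $p_g=0$ for $g>K$ and $q_g=p_1+\cdots+p_g$, with $q_0=0$. The case $K=1$ means that there is no common randomness.

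### B. Problem Formulation

In a *$T$-round algorithm*, the output $x_i$ is a measurable function of $\Gamma$ and $((w_j,\xi_j),\,j\in B(i,T))$, and $x$ is almost surely a schedule. The functions may depend on all of $G$. The *loss* of the algorithm is
$$\sup_w\left(1-\frac{\mathbb E[w\cdot x]}{\mathrm{OPT}(w)}\right).$$
We denote the infimum of the loss over such algorithms by $\epsilon^*(G,T,\Gamma)$.

A *$T$-local schedule* is a random schedule in which each $x_i$ is a function of $(\xi_j,\,j\in B(i,T))$ alone. For bipartite $G$, let $\kappa_T(G)$ be the infimum of those $\kappa\in[0,1]$ for which some $T$-local schedule satisfies
$$\mathbb P(x_i=1)\ge\frac{1-\kappa}{2}\quad\text{for all }i\in\mathcal V.\tag{1}$$
Equality can be arranged by letting nodes switch off at random. Complementing the outputs on one side then gives nearly fair bits on which any two neighbors disagree with probability $\kappa$. Thus $\kappa_T$ measures how well $G$ can simulate a common coin.

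*Remark 2.1:* Computing a frame of $K$ schedules from the same weights, and averaging their weights, is equivalent to using a uniform source with $K$ values. Our bounds therefore also cover the use of a common slot counter within such a frame. They concern the weight of the schedules, and we make no claim about queue stability.

## III. Algorithms with Limited Common Randomness

This section describes the algorithms against which the lower bounds will be matched.

### A. Solving the LP Relaxation

Let $\mathcal C$ be the set of maximal cliques. Suppose that each has at most $r$ nodes and that each node lies in at most $\nu$ of them. The clique relaxation is
$$\mathrm{LP}(w)=\max\{w\cdot y:\ y\ge0,\ y(C)\le1\text{ for all }C\in\mathcal C\}.\tag{2}$$
For bipartite graphs it is the edge relaxation. We apply the extragradient method [11] with a diagonal scaling. For $z=(y,u)\in[0,1]^{\mathcal V}\times[0,1]^{\mathcal C}$, let $h_i=\sum_{C\ni i}w(C)$ and
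$$F_i(z)=\frac{\sum_{C\ni i}w(C)u_C-w_i}{h_i},\qquad F_C(z)=\frac{1-y(C)}{|C|}.$$
Let $\Pi$ clip each coordinate to $[0,1]$.

**Algorithm EG$(t)$**

1. Set every coordinate of $z$ to $1/2$.
2. Repeat $t$ times: set $z'=\Pi(z-F(z))$, and then $z=\Pi(z-F(z'))$.
3. Let $(\bar y,\bar u)$ be the average of the $t$ points $z'$.
4. Output $y_i=\big[\bar y_i-\max_{C\ni i}[\bar y(C)-1]_+\big]_+$.

Node $i$ stores $y_i$ and $(u_C,\,C\ni i)$. Exchanging the weights, each evaluation of $F$, and Step 4 take one round each, for a total of $2t+2$ rounds.

*Lemma 3.1:* The output is feasible for (2) and satisfies $w\cdot y\ge\mathrm{LP}(w)-r\nu\,w(\mathcal V)/(4t)$.

*Proof:* See Appendix A. ■

### B. Rounding on Bipartite Graphs

Let $G$ have sides $\mathcal V_1,\mathcal V_2$, and let $y$ be feasible for (2). In parallel with Algorithm EG, the nodes generate independent copies $x^1,x^2,\dots$ of a $T$-local schedule that satisfies (1) with equality. Put
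$$\tau_i=\sum_{k\ge1}2^{-k}(1-x_i^k).$$
When $\Gamma=g$, node $i$ sets $x_i=1$ if and only if
$$y_i>\begin{cases}q_{g-1}+p_g\tau_i,&i\in\mathcal V_1,\\ 1-q_g+p_g\tau_i,&i\in\mathcal V_2.\end{cases}\tag{3}$$
The common source selects a subinterval for the threshold of [3], and the simulated coins supply its remaining digits.

*Lemma 3.2:* Rule (3) gives a schedule with $\mathbb P(x_i=1)\ge y_i-p_1\kappa$ for all $i$.

*Proof:* On an edge $(i,j)$ we have $\tau_i+\tau_j\ge1$. The two thresholds therefore sum to at least $1\ge y_i+y_j$, so $x$ is a schedule.

We next show that $\mathbb P(\tau_i<s)\ge s-\kappa$ for $s\in(0,1]$. Independently for each $k$, couple $1-x_i^k$ with a fair bit $b_k$ so that they differ with probability $\kappa/2$. Then $U=\sum_k2^{-k}b_k$ is uniform. Suppose that $U<s\le\tau_i$, and let $k$ be the first index at which the digits differ. The number $a=\sum_{l<k}2^{-l}b_l$ satisfies $a<s\le a+2^{1-k}$, so $s$ and $k$ determine $b_1,\dots,b_{k-1}$. Hence
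$$\mathbb P(U<s\le\tau_i)\le\sum_{k\ge1}2^{1-k}\,\frac\kappa2=\kappa.$$

Now let $i\in\mathcal V_1$ with $y_i>0$, and choose $g$ with $q_{g-1}<y_i\le q_g$. Node $i$ is ON whenever $\Gamma<g$. Given $\Gamma=g$, it is ON with probability at least $(y_i-q_{g-1})/p_g-\kappa$. The total is at least $y_i-p_g\kappa$. For $\mathcal V_2$, use the intervals $(1-q_g,1-q_{g-1}]$. ■

### C. Rounding the Clique Relaxation

The authors in [3] also propose the clique relaxation, noting that it is integral on perfect graphs. We consider *comparability graphs*, whose edges are the comparable pairs of a partial order. They are perfect, their cliques are the chains, and those with clique number at most two are the bipartite graphs.

Given a feasible $y$, let $a_i$ be the largest value of $y(C)$ over chains $C$, possibly empty, lying strictly below $i$. This is the transfer map of [12], and computing it takes one round. With $\zeta=1/((r+2)(K+1))$, set
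$$x_i=1\iff\frac{\Gamma}{K+1}\in I_i:=(a_i,\ a_i+y_i-\zeta),\tag{4}$$
where $I_i$ is empty if $y_i\le\zeta$. Feasibility gives $I_i\subseteq[0,1]$. If $i$ lies below $j$, then $a_j\ge a_i+y_i$, so $I_i$ and $I_j$ are disjoint. Thus $x$ is a schedule.

### D. Local Search

An *exchange at $v$* modifies a schedule $S$ by adding an independent set $X\subseteq B(v,T)\setminus S$ and removing the neighbors of $X$. We call $S$ *$T$-locally optimal* if no exchange increases its weight. Let $\sigma_T(G)$ be the least $\sigma\ge0$ such that $w(S)\ge(1-\sigma)\mathrm{OPT}(w)$ for all nonnegative $w$ and all $T$-locally optimal $S$.

## IV. Lower Bounds and Their Tightness

### A. Extracting a Local Schedule from an Algorithm

It is known that a suitable mixture of the outputs of an approximation algorithm dominates a scaled fractional solution [13]. Sampling from that mixture requires common randomness. We show that independent random weights suffice. The proof is the market equilibrium argument of [14], with weights as prices. It can be seen as a multidimensional form of the balancing step in [5].

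*Lemma 4.1:* Consider an algorithm with loss at most $\epsilon$, and a set $J$ of values of $\Gamma$ with probability $p_J>0$ and $\rho:=1-\epsilon/p_J\ge0$. Let $\lambda\in\Lambda$ and $\eta>0$, and partition $\mathcal V$ into $k$ blocks of equal size. Put $N=\lceil2k/\eta\rceil$. There are independent random weights $W_i\in\{1,\dots,N+1\}$ under which the average of
$$\mathbb P(x_i=1\mid\Gamma\in J)-\rho\lambda_i$$
over each block is at least $-\eta$. The loss bound is needed only for weights in this range.

*Proof:* Since $\mathrm{OPT}(w)-w\cdot x\ge0$, conditioning on $\Gamma\in J$ multiplies its mean by at most $1/p_J$. Hence
$$\mathbb E[w\cdot x\mid\Gamma\in J]\ge\rho\,\mathrm{OPT}(w)\ge\rho\,w\cdot\lambda.\tag{5}$$
For a probability vector $a\in\mathbb R^k$, give node $i$ of block $l$ the weight $W_i=1+\lfloor Na_l+U_i\rfloor$. Here the $U_i$ are uniform on $[0,1)$ and independent of each other and of everything else. Let $m_l(a)$ and $\bar\lambda_l$ be the block averages of $\mathbb P(x_i=1\mid\Gamma\in J)$ and $\lambda_i$. The weights take finitely many values, with probabilities continuous in $a$. So $m_l$ is continuous, whatever the algorithm.

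Since $Na_l\le W_i\le Na_l+2$, averaging (5) over $W$ gives
$$\sum_l(Na_l+2)\,m_l(a)\ge\rho\sum_lNa_l\bar\lambda_l.$$
Thus the vector $f_l(a)=\rho\bar\lambda_l-m_l(a)-\eta$ satisfies $a\cdot f(a)\le0$. By Brouwer's theorem, the map
$$a\mapsto\frac{a+[f(a)]_+}{1+\sum_l[f_l(a)]_+}$$
has a fixed point. At that point $[f]_+=sa$ for some $s\ge0$, and so
$$\sum_l[f_l]_+^2=s\,a\cdot f\le0.$$
Hence $f\le0$. ■

We mostly use $J=\{1\}$ and blocks of size one. Fixing $\Gamma=1$ and treating $W_i$ as part of $\xi_i$, we obtain a $T$-local schedule with
$$\mathbb P(x_i=1)\ge(1-\epsilon/p_1)\lambda_i-\eta\quad\text{for all }i.\tag{6}$$

### B. A Tight Bound for Bipartite Graphs

*Theorem 4.1:* For every bipartite $G$, every $T\ge1$ and every finite source $\Gamma$,
$$p_1\kappa_T(G)\ \le\ \epsilon^*(G,T,\Gamma)\ \le\ 2p_1\kappa_T(G)+\frac{5\Delta}{T}.$$
If $G$ has two nodes at distance $2T+1$, then also $\epsilon^*(G,T,\Gamma)\ge1/(2T+2)$.

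*Proof:* Consider an algorithm with loss $\epsilon$. If $\epsilon\ge p_1$, the first inequality holds because $\kappa_T\le1$. Otherwise, apply (6) to $\lambda=(1/2,\dots,1/2)$, the average of the two sides. This gives $\kappa_T\le\epsilon/p_1+2\eta$ for every $\eta>0$.

The upper bound is trivial for $T<5$. For $T\ge5$, run Algorithm EG with $t=\lfloor T/2\rfloor-1\ge T/5$ and round by (3). We may take $r=2$ and $\nu=\Delta$, and we have $w(\mathcal V)\le2\,\mathrm{OPT}(w)$. By Lemmas 3.1 and 3.2, the loss is at most $\Delta/t+2p_1\kappa$. Let $\kappa$ approach $\kappa_T$.

For the last claim, take a shortest path $v_0,\dots,v_{2T+1}$, which is induced. For $a,b\in\{0,1\}$, let $w^{ab}$ give weight one to $v_1,\dots,v_{2T}$, to $v_0$ if $a=1$, and to $v_{2T+1}$ if $b=1$. All other weights equal a small $\delta>0$. Let $A_{ab}$ be the expected weight of the output.

No ball of radius $T$ contains both ends of the path. Each node's contribution to $A_{ab}$ therefore depends on at most one of $a$ and $b$. Hence
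$$(1-\epsilon)(2T+2)\le A_{10}+A_{01}=A_{00}+A_{11}\le T+(T+1)+2n\delta.$$
Letting $\delta\to0$ completes the proof. ■

*Remark 4.1:* The last argument allows arbitrary common randomness, including the uniform number of [3]. So the order $1/T$ cannot be improved with any source.

### C. A Bound for Arbitrary Conflict Graphs

Let $\varphi(s)=s\sqrt{\ln(2/s)}$, with $\varphi(0)=0$. This function is increasing and concave on $[0,1]$.

*Theorem 4.2:* Let $G$ be any graph with degrees at most $\Delta$.

1) If a $T$-round algorithm has loss at most $\epsilon\le p_1$, then
$$\sigma_T(G)\le112\,\Delta\,\varphi(\epsilon/p_1).$$

2) For every $\eta\in(0,1)$, loss $\sigma_T(G)+\eta$ is achievable without common randomness in a number of rounds depending only on $\Delta$, $T$ and $\eta$.

Consequently, on a class of bounded-degree graphs, a fixed number of common bits permits arbitrarily small loss in a size-independent number of rounds if and only if $\sup_G\sigma_T(G)\to0$ as $T\to\infty$. With that much common randomness, LP methods give such a scheme on no class where local search fails to give one.

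Following [9], [10], we attribute the randomness of each output to the inputs. The next lemma does this with a smaller modulus of continuity than the variance and entropy attributions were shown to have there.

*Lemma 4.2:* Let $\xi_1,\dots,\xi_n$ be independent. To each $[0,1]$-valued function $X$ of them one can assign $\mu(X)\in\mathbb R_+^n$ such that:

1) $\mu(1-X)=\mu(X)$, and $\mu_t(X)=0$ if $X$ does not depend on $\xi_t$;
2) $\|\mu(X)\|_1\ge\frac34\operatorname{Var}X$;
3) $\|\mu(X)-\mu(Y)\|_1\le14\,\varphi(\mathbb E|X-Y|)$.

*Proof:* See Appendix B. ■

*Proof of Theorem 4.2, Part 1:* We may assume $\epsilon/p_1<1/2$, since otherwise the bound exceeds one. Fix $\kappa\in(\epsilon/p_1,1/2)$. Let $S$ be $T$-locally optimal for $w$, and let $O$ be an MWIS. Apply (6) with $\lambda$ the average of $S$ and $O$. After switching nodes off at random, we obtain a $T$-local schedule with $\mathbb P(x_i=1)=(1-\kappa)/2$ for all $i\in S\cup O$.

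For these nodes $\operatorname{Var}x_i\ge3/16$, so $\|\mu(x_i)\|_1\ge1/8$. Let $\pi_i=\mu(x_i)/\|\mu(x_i)\|_1$. This is a probability vector supported on $B(i,T)$. If $i\in O$ and $j\in S$ are adjacent, then $x_i\le1-x_j$ and $\mathbb E[1-x_j-x_i]=\kappa$. By Lemma 4.2,
$$\sum_v[\pi_i(v)-\pi_j(v)]_+=\frac12\|\pi_i-\pi_j\|_1\le\frac{\|\mu(x_i)-\mu(x_j)\|_1}{\|\mu(x_i)\|_1}\le112\,\varphi(\kappa).\tag{7}$$

We now average over exchanges, as is usual in the analysis of local search (e.g., [15]). For $v\in\mathcal V$ and $s>0$, the set
$$X_{v,s}=\{i\in O\setminus S:\ \pi_i(v)>s\}$$
is independent and lies in $B(v,T)$. By local optimality, its weight is at most that of its neighbors in $S$, all of which lie in $S\setminus O$. Integrating over $s$, summing over $v$ and using (7),
$$w(O\setminus S)\le\sum_{j\in S\setminus O}w_j\sum_v\max_{i\in\mathcal N_j\cap O}\pi_i(v)\le\big(1+112\Delta\varphi(\kappa)\big)\,w(S\setminus O).$$
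Here an empty maximum is zero. Thus $w(O)-w(S)\le112\Delta\varphi(\kappa)\,w(O)$. Let $\kappa$ decrease to $\epsilon/p_1$. ■

*Proof of Theorem 4.2, Part 2:* Start from the empty schedule and proceed in phases. In each phase every node draws a uniform label. A node $v$ whose label is largest in $B(v,2T+2)$ performs its best exchange. The sets added by different nodes are at distance at least three, so the exchanges are compatible and their gains add. Each node acts with probability at least $1/b$, where $b=(\Delta+1)^{2T+2}$.

Let $S$ be the current schedule and $g_v\ge0$ the best gain at $v$. Set $w_i'=w_i$ on $S$, and $w_i'=[w_i-\sum_{v\in B(i,T)}g_v]_+$ elsewhere. Then $S$ is $T$-locally optimal for $w'$. Indeed, an exchange at $v$ either adds no $w'$-weight, or has had its gain reduced by at least $g_v$. Hence
$$w(S)\ge(1-\sigma_T)\mathrm{OPT}(w')\ge(1-\sigma_T)\mathrm{OPT}(w)-b\sum_vg_v.$$
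The expected gain of a phase is therefore at least $b^{-2}\big((1-\sigma_T)\mathrm{OPT}(w)-w(S)\big)$. So $\lceil b^2\ln(1/\eta)\rceil$ phases suffice, each taking $O(T+1)$ rounds. ■

*Remark 4.2:* Consider locally computed unbiased bits whose disagreement probability, averaged over the edges, is $\epsilon$. Form $\pi_i$ as above. One can jointly sample leaders $\ell_i\sim\pi_i$ so that $\mathbb P(\ell_i\ne\ell_j)\le\|\pi_i-\pi_j\|_1$ for all $i,j$ [16]. By Lemma 4.2 and the concavity of $\varphi$, the leaders have average disagreement $O(\epsilon\sqrt{\log(2/\epsilon)})$. This is the improvement of [10] mentioned in Section I.

### D. The Exact Worst Case on Comparability Graphs

*Theorem 4.3:* Fix $r\ge2$ and $\delta\in(0,1)$, and consider comparability graphs with clique number at most $r$.

1) For all $\Delta$ and $K$ there is a $T$ such that $\epsilon^*(G,T,\Gamma)\le q_{r-1}+\delta$ for every such graph with degrees at most $\Delta$ and every source with $K$ values.

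2) There are $\Delta$ and $c>0$, depending only on $r$ and $\delta$, and arbitrarily large such graphs with degrees at most $\Delta$, on which
$$\epsilon^*(G,T,\Gamma)\ge(1-\delta)\,q_{r-1}$$
for every finite source and every $T\le c\ln n$.

In particular, a source with fewer than $r$ values gives no constant-round approximation ratio that is independent of the degree.

*Proof of Part 1:* Run Algorithm EG$(t)$ and round by (4). Let $m_i=\mathbb P(x_i=1)$. Since $m_i=0$ when $y_i\le\zeta$, we have $m_i\le y_i/\zeta$. We claim that every $C\in\mathcal C$ satisfies
$$1-m(C)\le q_{r-1}+\frac{1-y(C)}{\zeta}.\tag{8}$$
This is immediate if $1-y(C)>\zeta$. Otherwise, the disjoint intervals $I_i$, $i\in C$, leave at most $r+1$ gaps in $[0,1]$, of total length at most $(r+1)\zeta<1/(K+1)$. The gaps containing $0$ and $1$ contain none of the points $g/(K+1)$, $1\le g\le K$, and each other gap contains at most one. So at most $r-1$ values of $\Gamma$ leave $C$ idle, which proves (8).

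Let $\theta$ be an optimal dual solution of (2). For every vector $z$,
$$\mathrm{LP}(w)-w\cdot z=\sum_C\theta_C\,(1-z(C))+\sum_i\Big(\sum_{C\ni i}\theta_C-w_i\Big)z_i.$$
All the coefficients are nonnegative, and $\sum_C\theta_C=\mathrm{LP}(w)$. Applying the identity to $m$ and to $y$ gives
$$\mathrm{LP}(w)-w\cdot m\le q_{r-1}\mathrm{LP}(w)+\frac{\mathrm{LP}(w)-w\cdot y}{\zeta}.$$
We have $w(\mathcal V)\le r\,\mathrm{LP}(w)$ and may take $\nu=2^\Delta$. By Lemma 3.1, the last term is at most $\delta\,\mathrm{LP}(w)$ once $t\ge r^22^\Delta/(4\zeta\delta)$. Since $\mathrm{LP}(w)\ge\mathrm{OPT}(w)$, the claim follows. ■

*Proof of Part 2:* Put $\beta=\delta/(3r)$. For some fixed $d$, there are arbitrarily large $d$-regular graphs $H$ in which all eigenvalues but the largest have absolute value at most $\beta d$ [17]. Let $H$ have $M$ vertices. By the expander mixing lemma, any two sets of more than $\beta M$ vertices are joined by an edge.

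Take the nodes $(u,l)$, with $u$ a vertex of $H$ and $1\le l\le r$. Place $(u,l)$ below $(v,l')$ when $l<l'$ and $\operatorname{dist}_H(u,v)\le l'-l$. The triangle inequality makes this a partial order. Its comparability graph has clique number $r$ and degrees at most $\Delta=r(d+1)^r$. Each of the $r$ layers is a schedule, and no schedule has more than $\beta M$ nodes in each of two layers.

Consider an algorithm with loss $\epsilon<q_{r-1}$. Apply Lemma 4.1 with the layers as blocks, $\lambda=(1/r,\dots,1/r)$, $\eta=\beta$ and $J=\{1,\dots,\min(r-1,K)\}$. Let $Z_l$ be the fraction of layer $l$ that is ON.

Condition on $\Gamma=g$. Outputs at distance greater than $2T$ are then independent. With $c=1/(4\ln(\Delta+1))$ and $M$ large,
$$\operatorname{Var}Z_l\le\frac{(\Delta+1)^{2T}}{4M}\le\frac{\sqrt{rM}}{4M}<\frac{\beta^2}{2}.$$
By Chebyshev's inequality, a layer whose mean is at least $2\beta$ has $Z_l>\beta$ with probability greater than $1/2$. So for each $g$ there is at most one such layer.

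Since $|J|<r$, some layer has mean below $2\beta$ for every $g\in J$. Lemma 4.1 now gives $\rho/r-\beta<2\beta$. Hence $1-\epsilon/q_{r-1}=\rho<\delta$. ■

*Corollary 4.1:* For every $\delta\in(0,1)$ there is a degree bound with the following property. Every $o(\log n)$-round algorithm that outputs a vertex cover of unweighted 2-colored graphs within that bound has worst-case expected approximation ratio at least $1+(1-\delta)p_1$. Without common randomness, this bound is $2-\delta$. Here, as in [5], the topology is not known in advance.

*Proof:* Use the graphs above with $r=2$. Only weights in $\{1,\dots,N+1\}$ were needed, where $N$ depends only on $\delta$. Replace node $i$ by $w_i$ nonadjacent twins, joined to all twins of its neighbors. Add $N+1-w_i$ isolated nodes, so that the number of nodes and their identifiers do not depend on $w$.

Node $i$ simulates a cover algorithm of ratio $\alpha$ on its copies, using one extra round. It sets $x_i=1$ if one of its twins is outside the cover. This gives a schedule. The minimum cover has size $w(\mathcal V)-\mathrm{OPT}(w)\le\mathrm{OPT}(w)$, so
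$$\mathbb E[w\cdot x]\ge w(\mathcal V)-\alpha\big(w(\mathcal V)-\mathrm{OPT}(w)\big)\ge(2-\alpha)\mathrm{OPT}(w).$$
The proof of Part 2 then gives $\alpha-1\ge(1-\delta)p_1$. ■

## V. Examples

### A. A Grid Conflict Graph

Let $G$ be a square toroidal grid whose side is even and greater than $2T+1$. Each node draws a uniform label and a fair bit naming one side of the bipartition. The leader of $i$ is the node with the largest label in $B(i,T-1)$. Node $i$ turns ON if its leader names its side and all its neighbors have the same leader.

The balls of two neighbors have a union of size $2T^2$ and a symmetric difference of size $4T-2$. Their leaders therefore differ with probability at most $2/T$, and $\kappa_T\le8/T$. Theorem 4.1 gives
$$\frac1{2T+2}\le\epsilon^*(G,T,\Gamma)\le\frac{36}{T}$$
for every source. On this graph, common randomness is worth at most a constant factor.

### B. An Expander Conflict Graph

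Take the bipartite graphs of Theorem 4.3 with $r=2$ and $\delta=1/2$, and let the source consist of $b$ fair bits. For $1\le T\le c\ln n$, Theorems 4.1 and 4.3 give
$$2^{-b-1}\le\epsilon^*(G,T,\Gamma)\le2^{1-b}+\frac{5\Delta}{T}.$$
Here $\log_2T-O(1)$ common bits are necessary and sufficient for loss $O(1/T)$.

## VI. Conclusion

The common random number used to round the LP relaxation cannot be replaced by a better algorithm, except to the extent that the conflict graph can simulate a common coin. On connected bounded-degree bipartite graphs of diameter greater than $2T$, this determines the least loss up to constant factors. On arbitrary graphs, it bounds the advantage of any $T$-round algorithm over local search. We have not determined whether the factor two in Theorem 4.1, or the factors $\Delta$ and $\sqrt{\log}$ in Theorem 4.2, are necessary.

## Appendix A: Proof of Lemma 3.1

We follow [11], using the norm and the saddle function
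$$\|z\|^2=\sum_ih_iy_i^2+\sum_C|C|\,w(C)u_C^2,\qquad L(y,u)=w\cdot y+\sum_Cw(C)u_C(1-y(C)).$$
In this norm $\Pi$ is the projection onto the box. Applying the Cauchy–Schwarz inequality to each coordinate shows that $F$ is 1-Lipschitz.

Let one iteration take $z$ through $z'=(y',u')$ to $z^+$, and let $z^*=(y^*,u^*)$ be any point of the box. The two projection inequalities and the Lipschitz bound give
$$\begin{aligned}
2\langle F(z'),z^+-z^*\rangle&\le\|z-z^*\|^2-\|z^+-z^*\|^2-\|z-z^+\|^2,\\
2\langle F(z),z'-z^+\rangle&\le\|z-z^+\|^2-\|z'-z^+\|^2-\|z-z'\|^2,\\
2\langle F(z')-F(z),z'-z^+\rangle&\le\|z-z'\|^2+\|z'-z^+\|^2.
\end{aligned}$$
The left sides add up to $2\langle F(z'),z'-z^*\rangle=2\big(L(y^*,u')-L(y',u^*)\big)$. The initial squared distance to $z^*$ is at most $\frac12\sum_C|C|w(C)\le\frac12r\nu\,w(\mathcal V)$. Summing over the iterations,
$$L(y^*,\bar u)-L(\bar y,u^*)\le\frac{r\nu\,w(\mathcal V)}{4t}.$$

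Take $y^*$ optimal for (2), so that $L(y^*,\bar u)\ge\mathrm{LP}(w)$. Take $u_C^*=1$ if $\bar y(C)>1$ and $u^*_C=0$ otherwise. Then
$$L(\bar y,u^*)=w\cdot\bar y-\sum_Cw(C)[\bar y(C)-1]_+\le w\cdot y,$$
which proves the bound. In any violated clique, Step 4 either lowers some coordinate by the whole violation or sets all coordinates to zero. Hence $y$ is feasible. ■

## Appendix B: Proof of Lemma 4.2

We reveal the inputs one at a time and credit each with the variance it resolves, discounted by the variance already resolved. The discount makes the gradient of the credit sub-Gaussian, which is the source of the square root in $\varphi$.

Let $\mathbb E_t$ denote conditional expectation given $\xi_1,\dots,\xi_t$. Define
$$d_t=\mathbb E_tX-\mathbb E_{t-1}X,\qquad v_t=\frac{d_t^2+\mathbb E_{t-1}d_t^2}{2}\in[0,1],\qquad P_t=\prod_{u\le t}(1-v_u),$$
and set
$$\mu_t(X)=\mathbb E[P_{t-1}v_t].$$
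Note that
$$\sum_tP_{t-1}v_t=1-P_n\le1.\tag{9}$$

We need the following form of an inequality from [18], whose short proof we include.

*Lemma B.1:* If $b_1,\dots,b_n$ are martingale differences with $\sum_t(b_t^2+\mathbb E_{t-1}b_t^2)\le A$ almost surely, then $\mathbb E\exp(\theta\sum_tb_t)\le\exp(A\theta^2/2)$ for all real $\theta$.

*Proof:* The function $\ln(1+z+z^2/2)-z+z^2/2$ vanishes at zero. Its derivative $z(1+z/2+z^2/2)/(1+z+z^2/2)$ has the sign of $z$. Hence $e^{z-z^2/2}\le1+z+z^2/2$ for all $z$, and
$$\mathbb E_{t-1}\exp(\theta b_t-\theta^2b_t^2/2)\le\exp(\theta^2\,\mathbb E_{t-1}b_t^2/2).$$
Iterating shows that $\exp\big(\theta\sum_tb_t-\frac{\theta^2}{2}\sum_t(b_t^2+\mathbb E_{t-1}b_t^2)\big)$ has mean at most one. ■

*Proof of Part 1:* Replacing $X$ by $1-X$ only changes the sign of $d_t$. If $X$ does not depend on $\xi_t$, independence gives $d_t=0$. ■

*Proof of Part 2:* We have $\sum_t\mathbb Ev_t=\operatorname{Var}X$ and
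$$\mathbb E_u\sum_{t>u}v_t=\operatorname{Var}(X\mid\xi_1,\dots,\xi_u)\le\frac14.$$
Since $P_{t-1}\ge1-\sum_{u<t}v_u$,
$$\|\mu(X)\|_1\ge\sum_t\mathbb Ev_t-\sum_u\mathbb E\Big[v_u\,\mathbb E_u\sum_{t>u}v_t\Big]\ge\frac34\operatorname{Var}X.\qquad■$$

*Proof of Part 3:* Let $D=Y-X$ and $\delta=\mathbb E|D|$, which we may assume positive. Let $e_t=\mathbb E_tD-\mathbb E_{t-1}D$. Choose signs $c_t\in\{-1,1\}$ such that
$$\|\mu(Y)-\mu(X)\|_1=\sum_tc_t\,(\mu_t(Y)-\mu_t(X)).$$
For $s\in[0,1]$, put $\Phi(s)=\sum_tc_t\,\mu_t(X+sD)$. This is a polynomial in $s$, and it suffices to show that $\Phi'(s)\le14\varphi(\delta)$. From now on, $d_t$, $v_t$ and $P_t$ refer to $X+sD$.

The partial derivative of $\sum_uc_uP_{u-1}v_u$ with respect to $v_t$ is
$$g_t=P_{t-1}\Big(c_t-\sum_{u>t}c_uv_u\prod_{t<l<u}(1-v_l)\Big).$$
The inner sum has absolute value at most one, as in (9), so $|g_t|\le2P_{t-1}$. The derivative of $v_t$ in $s$ is $d_te_t+\mathbb E_{t-1}[d_te_t]$. Therefore
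$$\Phi'(s)=\sum_t\mathbb E[a_te_t],\qquad\text{where }a_t=(\mathbb E_tg_t+\mathbb E_{t-1}g_t)\,d_t.$$
Because $P_{t-1}$ is determined by $\xi_1,\dots,\xi_{t-1}$, we have $|a_t|\le4P_{t-1}|d_t|$.

Put $b_t=a_t-\mathbb E_{t-1}a_t$ and $Q=\sum_tb_t$. Both $(b_t)$ and $(e_t)$ are martingale differences, so
$$\Phi'(s)=\sum_t\mathbb E[b_te_t]=\mathbb E[QD].$$
Moreover, $b_t^2\le2a_t^2+2\mathbb E_{t-1}a_t^2$ and $\mathbb E_{t-1}b_t^2\le\mathbb E_{t-1}a_t^2$. Hence
$$b_t^2+\mathbb E_{t-1}b_t^2\le3\,(a_t^2+\mathbb E_{t-1}a_t^2)\le96\,P_{t-1}^2v_t\le96\,P_{t-1}v_t.$$
By (9) and Lemma B.1, $\mathbb Ee^{\theta|Q|}\le2e^{48\theta^2}$ for all $\theta>0$.

Finally, apply Jensen's inequality under the probability measure with density $|D|/\delta$. Since $|D|\le1$,
$$\exp\Big(\frac{\theta\,\mathbb E|QD|}{\delta}\Big)\le\frac{\mathbb E[\,|D|\,e^{\theta|Q|}]}{\delta}\le\frac{2e^{48\theta^2}}{\delta}.$$
Taking $\theta=\sqrt{\ln(2/\delta)/48}$ gives
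$$\Phi'(s)\le\mathbb E|QD|\le2\sqrt{48}\,\varphi(\delta)\le14\,\varphi(\delta).\qquad■$$
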